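\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\Pp{\mathbb{P}}
\def\Ep{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Bin{\mathrm{Bin}}
\def\diff{\mathrm{diff}}
\def\op{\mathrm{op}}
\def\Fr{\mathrm{F}}
\def\indi{\mathbf{1}}
\def\A{\mathbf{A}}
\def\R{\mathbf{R}}
\def\I{\mathbf{I}}
\def\cX{\mathcal{X}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\trans{^{\sf T}}
\allowdisplaybreaks

\begin{document}

\title{Nearest-Neighbor Rank Scans Are Asymptotically Distribution-free Without Conditions on the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The change-point test RING-CPD of Zhou and Chen scans two standardized sums of graph-induced ranks. Its Gaussian null limit, like the later refinements of that limit, rests on conditions imposed on the random rank matrix. We remove these conditions for the $k$-nearest neighbor graph on $n$ observations. In fixed dimension $d$, the scan processes converge in the supremum norm, uniformly over all densities, as soon as $k\to\infty$ and $k/n\to0$. For Euclidean data with $d\ge3$, both requirements are necessary. The dimension may grow like a small multiple of $\log\min(k,n/k)$, and this order cannot be improved. For fixed $d\ge3$, the worst-case error of the normal approximation at an off-center split has exact order $k^{-1/4}+(k/n)^{1/2}$, which is smallest at $k\asymp n^{2/3}$. For well-conditioned log-concave data and $k=[n^{\lambda}]$ with $1/2<\lambda<1$, the limit holds with no restriction on the dimension. The main tool is a sharp distribution-free lower bound on the variance of the weighted in-degrees.
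\end{abstract}

\section{Introduction}

Offline change-point detection asks whether a sequence of independent observations keeps one distribution throughout. When no parametric model is available, one would like a test whose critical value can be computed once and then used for any data. Tests built on similarity graphs \cite{chen2015,chu2019} aim at this property. Zhou and Chen \cite{ring} weighted the edges by the graph-induced ranks of \cite{rise} and obtained the test RING-CPD. They use it on the $k$-nearest neighbor graph ($k$-NNG) with $k=[n^{0.65}]$.

The limit theory of these tests is conditional on the graph. Theorem 1 of \cite{ring} gives convergence of finite-dimensional distributions under six conditions on the rank matrix. Four of them follow from a bound on the largest degree, and the other two are supported there by simulation. For unweighted graphs, related conditions appear in \cite{zhu2024} and tightness is treated in \cite{chu2025}. The strongest result we know is due to Wu, Cai, Chen and Zhou \cite{wu2026}. For one graph, they prove weak convergence of the single change-point process under two conditions: the doubly centered weight matrix has no dominant eigenvalue, and no centered degree dominates the others. These are again hypotheses on the realized graph. The second one cannot be weakened, being necessary for normality \cite{hajek1960}. Whether the test is distribution-free therefore depends on whether the data produce such a graph.

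Among results with no hypothesis on the graph, the closest concern two-sample edge counts in a Poissonized model. Their null distribution is asymptotically normal for $k=o(n)$, as shown by Kanekar \cite{kanekar2025} and by Athreya et al.\ \cite{athreya2026}. In that model the labels are independent and the degrees enter without centering, so upper bounds on the degrees suffice. RING-CPD divides by the standard deviation of the degrees, and one must show that the graph is never too close to regular. For fixed $k$ and a fixed density this follows from local Poisson approximation \cite{newman1983,henze1987}. We know of no corresponding result for growing $k$, or of one that is uniform in the distribution.

This paper determines how close to regular the rank-weighted $k$-NNG of an i.i.d.\ sample can be. As a consequence, all six conditions of \cite{ring}, and both conditions of \cite{wu2026}, can be dropped in an explicit range of $k$ and the dimension, uniformly over continuous distributions. The range is exact in $k$ and exact up to a constant factor in the dimension. We also find the worst-case rate of the normal approximation. Finally, we treat log-concave data of any dimension, including high-dimensional Gaussian data, for which we show that the hypotheses of \cite{ring} fail. Section \ref{sec:method} recalls the test, Section \ref{sec:asym} states the results, and Section \ref{sec:disc} describes what remains open. The proofs are in Supplements S1--S5.

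\section{Method}\label{sec:method}

The statistics in this section are those of \cite{ring}. Let $y_1,\dots,y_n$ take values in a separable metric space $(\cX,\rho)$, with closed balls $B(x,t)$. Under the null hypothesis they are i.i.d.\ from a distribution $F$. We call $F$ \emph{continuous} if every sphere $\{z:\rho(x,z)=t\}$, $t\ge0$, has mass zero. Every density on a finite-dimensional normed space is continuous in this sense. A sample from a continuous $F$ almost surely has no ties, that is, no observation is equidistant from two others.

Order the other observations by their distance from $y_i$, and let $\pi_i(j)$ be the position of $y_j$ in this list. For $1\le k\le n-2$, the graph-induced ranks of the $k$-NNG and their symmetrization are
\[
A_{ij}=\big(k+1-\pi_i(j)\big)_+,\qquad A_{ii}=0,\qquad \R=(\A+\A\trans)/2 .
\]
(The choice $k=n-1$ gives the same test as $k=n-2$.) For an interval $(t_1,t_2]$ of length $t$, let $U_1$ be the sum of $R_{ij}$ over ordered pairs inside it and $U_2$ the sum over ordered pairs outside it. Put
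\[
U_{\diff}=U_1-U_2,\qquad U_w=\frac{n-t-1}{n-2}\,U_1+\frac{t-1}{n-2}\,U_2 .
\]
We write $\Pp$ and $\Ep$ for the permutation distribution given the sample, and $P_F$ and $E_F$ for the distribution of the sample. Standardizing $U_{\diff}$ and $U_w$ under $\Pp$ gives $Z_{\diff}(t_1,t_2)$ and $Z_w(t_1,t_2)$. With $M_R=\max(Z_w,|Z_{\diff}|)$, the scan statistics for a single change-point and for a changed interval are
\begin{equation}\label{eq:scan}
\max_{n_0\le t\le n_1}M_R(0,t)\qquad\text{and}\qquad \max_{n_0\le t_2-t_1\le n_1}M_R(t_1,t_2).
\end{equation}

Every row of $\A$ sums to $\bar D=k(k+1)/2$. The weighted in-degrees and their dispersion are
\[
D_i=\sum_jA_{ji},\qquad Q=\sum_i(D_i-\bar D)^2,\qquad a_i=\frac{D_i-\bar D}{\sqrt Q}.
\]
Thus $a=(a_i)$ is the vector of centered row sums of $\R$, scaled to unit length. In the notation of \cite{ring}, $Q=4n(n-1)^2V_r$. We write $x_n\prec x_n'$ if $x_n/x_n'\to0$, and $x_n\asymp x_n'$ if the ratio is eventually bounded away from zero and infinity.

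\section{Asymptotic properties of the scan statistics}\label{sec:asym}

The results are governed by the quantity
\[
\omega=\min\big(\sqrt k,\ n/k\big)\in[1,n^{1/3}].
\]
We measure the size of $\cX$ by an integer $\Lambda\ge2$ with the following two properties.
\begin{itemize}
\item[(G1)] Every ball of radius $t$ is covered by $\Lambda$ balls of radius $t/2$.
\item[(G2)] If $\rho(x_i,x_j)>\max\{\rho(x,x_i),\rho(x,x_j)\}$ for all $1\le i<j\le m$, then $m\le\Lambda$.
\end{itemize}
These properties involve neither $F$ nor the sample. Any subset of a $d$-dimensional normed space has them with $\Lambda=5^d$, by comparing volumes. For (G2), note that the unit vectors $(x_i-x)/\|x_i-x\|$ are more than $1$ apart.

\subsection{Asymptotic null distributions of the basic processes}

For intervals $I,I'\subset[0,1]$ let $\gamma(I,I')=|I\cap I'|-|I||I'|$. Let $Z^*_{\diff}$ and $Z^*_w$ be independent centered Gaussian fields with continuous paths, indexed by the intervals $I=(u,v]$ with $0<|I|<1$, whose covariances are
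\[
\frac{\gamma(I,I')}{\sqrt{\gamma(I,I)\gamma(I',I')}}\qquad\text{and}\qquad\frac{\gamma(I,I')^2}{\gamma(I,I)\gamma(I',I')},
\]
respectively. These are the limits found in \cite{ring}. Fix any $x_0\in(0,1/2)$ and consider the field
\[
\big\{(Z_{\diff},Z_w)(\lfloor nu\rfloor,\lfloor nv\rfloor):\ 0\le u<v\le1,\ x_0\le v-u\le1-x_0\big\}.
\]
Its section $u=0$ is the single change-point process. Let $\Delta_n$ be the bounded Lipschitz distance, for the supremum norm, between its permutation distribution and the distribution of $(Z^*_{\diff},Z^*_w)$. Whenever a permutation variance vanishes, distances to the limit are given their maximal value.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\cX$, $\Lambda$ and $k$ depend on $n$, and let (G1) and (G2) hold. If $\Lambda^{C_0}\prec\omega$, then
\[
\sup_{F\ \mathrm{continuous}}E_F\Delta_n\to0 .
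\]
In particular, this holds for any norm on $\RR^d$ with $d$ fixed, whenever $k\to\infty$ and $k/n\to0$.
\end{theorem}

\begin{corollary}\label{cor:size}
In the setting of Theorem \ref{thm:main}, let $n_0/n\to u_0$ and $n_1/n\to u_1$ with $0<u_0<u_1<1$. Let $M$ be either statistic in \eqref{eq:scan}, and let $b_\alpha$ be the upper $\alpha$-quantile of the corresponding supremum of $\max(Z_w^*,|Z^*_{\diff}|)$. Then $P_F(M>b_\alpha)\to\alpha$ uniformly over continuous $F$.
\end{corollary}

The proof has two parts. The first is a criterion for deterministic matrices. For a symmetric $\R$ with zero diagonal, let $a$ again be the unit vector of centered row sums, and put
\[
\varepsilon_n=\max\big\{\|a\|_\infty,\ \|\R\|_{\op}/\|\R\|_{\Fr}\big\},
\]
with $\varepsilon_n=1$ if all row sums are equal.

\begin{lemma}\label{lem:crit}
For any sequence of such matrices, $\varepsilon_n\to0$ implies $\Delta_n\to0$.
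\end{lemma}

\begin{remark}
For the single change-point process, Lemma \ref{lem:crit} follows from \cite[Theorem 1]{wu2026}, and its eigenvalue condition goes back to \cite{dejong1987}. We prove it in Supplement S1 because we also need the changed-interval field. It contains Theorem 1 of \cite{ring}: Condition (3) there says that $\sum_i|a_i|^3\to0$, and Conditions (2) and (6) give $\mathrm{tr}(\R^4)\prec\|\R\|_{\Fr}^4$.
\end{remark}

The second part is the main new step. It is proved in Supplements S2 and S3.

\begin{theorem}\label{thm:degree}
There is an absolute constant $C$ such that, under (G1) and (G2), for all $n$ and $k$ and every continuous $F$,
\begin{equation}\label{eq:degree}
P_F\big(Q<\Lambda^{-C}k^4\omega\big)\le\Lambda^C/\omega .
\end{equation}
Conversely, for all $n\ge8$ and all $k$ there is a density on Euclidean $\RR^3$ with $E_FQ\le Ck^4\omega$.
\end{theorem}

\begin{remark}
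The order $k^4\omega=\min(nk^3,k^{9/2})$ reflects two mechanisms. Where near neighbors choose each other, each $D_i$ carries sampling noise of order $k^{3/2}$. This noise can be absent. On a line with very rapidly growing gaps, each point chooses its $k$ predecessors, and $D_i=\bar D$ away from the two ends. In that case rank weight flows from sparse to dense regions, and the degrees must be unbalanced where the flow starts. Starting the flow gradually over $m$ points costs $mk^3$ in noise and $k^6/m$ in imbalance, and the sum is smallest at $m=k^{3/2}$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:size}]
Lemma \ref{lem:delete} below gives $0\le D_i\le\Lambda k^2$. Hence $\|\R\|_{\op}\le\Lambda k^2$ and $\|a\|_\infty^2\le\Lambda^2k^4/Q$. Also $\|\R\|_{\Fr}^2\ge\|\A\|_{\Fr}^2/2\ge nk^3/6$. By \eqref{eq:degree}, for a suitable absolute $C_0$,
\begin{equation}\label{eq:eps}
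P_F\big(\varepsilon_n^2>\Lambda^{C_0}/\omega\big)\le\Lambda^{C_0}/\omega .
\end{equation}
By Lemma \ref{lem:crit}, the supremum of $\Delta_n$ over matrices with $\varepsilon_n^2\le\Lambda^{C_0}/\omega$ tends to zero. This proves the theorem. For the corollary take $x_0<\min(u_0,1-u_1)$. Exchangeability gives $P_F(M>b_\alpha)=E_F\Pp(M>b_\alpha)$. The limit of $M$ is the supremum of a bounded separable centered Gaussian process with unit variances, so its distribution function is continuous \cite[Theorem 2.1]{cck2014}.
\end{IEEEproof}

\subsection{The admissible range of $k$ and $d$}

In this subsection and the next, $\cX$ is Euclidean $\RR^d$ and suprema are taken over all densities. For a fixed $u\in(0,1)$ let
\[
\cK_j=\sup_b\big|\Pp\big(Z_j(0,\lfloor nu\rfloor)\le b\big)-\Phi(b)\big|,\qquad j=w,\diff,
\]
where $\Phi$ is the standard normal distribution function. A condition of the form used in Theorem \ref{thm:main} is needed even for one marginal distribution.

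\begin{theorem}\label{thm:nec}
Let $d\ge3$ and $k$ depend on $n$. If $\sup_FE_F\cK_{\diff}\to0$, then $e^{d/4}\prec\omega$.
\end{theorem}

The proof is in Supplement S4. By Theorems \ref{thm:main} and \ref{thm:nec}, for fixed $d\ge3$,
\[
\sup_FE_F\Delta_n\to0\quad\Longleftrightarrow\quad k\to\infty\ \text{ and }\ k/n\to0 .
\]
For such $k$, uniform convergence persists for $d\le c\log\omega$ with an absolute $c>0$, and fails for $d\ge4\log\omega$.

\subsection{The choice of $k$}

\begin{theorem}\label{thm:rate}
Fix $d\ge3$ and $u\ne1/2$. For every sequence $k=k_n$,
\[
\sup_FE_F\max(\cK_w,\cK_{\diff})\ \asymp\ k^{-1/4}+\sqrt{k/n}.
\]
The upper bound holds for every $u\in(0,1)$ and over all continuous $F$ on any space satisfying (G1) and (G2), with a constant depending only on $u$ and $\Lambda$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:rate} is also proved in Supplement S4. It shows that the worst-case error is smallest, of order $n^{-1/6}$, exactly when $k\asymp n^{2/3}$. The exponent $0.65$ was selected in \cite{rise,ring} from simulations, mainly of power. It happens to be close to the best exponent for this different criterion.
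\end{remark}

\subsection{Fixed densities and high-dimensional data}

The distributions behind Theorem \ref{thm:nec} change with $n$ and are highly irregular. On smaller classes, either $k\to\infty$ or the bound on the dimension can be dropped. For $\kappa\ge1$, let $\mathcal L_\kappa$ consist of all densities $e^{-V}$, on Euclidean spaces of any dimension, such that $V$ is twice continuously differentiable and $\sigma\I\preceq\nabla^2V\preceq\kappa\sigma\I$ for some $\sigma>0$.

\begin{theorem}\label{thm:high}
\begin{enumerate}
\item If $F$ is a fixed density on a fixed finite-dimensional normed space, then $E_F\Delta_n\to0$ for every sequence $k\prec n$.
\item Fix $\kappa\ge1$ and $\theta>0$. If $\sqrt n\prec k\le n^{1-\theta}$, then $\sup_{F\in\mathcal L_\kappa}E_F\Delta_n\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:fail}
Part 2 covers $k=[n^{0.65}]$ and the autoregressive Gaussian null model simulated in \cite{ring}, for all $d$. It cannot be derived from Theorem 1 of \cite{ring}. Condition (2) of that theorem requires $\sum_i(\sum_jR_{ij}^2)^2/(nk^6)$ to be bounded. In the setting of part 2 this ratio tends to infinity in probability whenever $d/\log n$ is bounded away from zero. We prove this, together with Theorem \ref{thm:high}, in Supplement S5. The cause is the known tendency of high-dimensional nearest neighbors to be atypically central points \cite{radovanovic2010,chen2026}.
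\end{remark}

\section{Discussion}\label{sec:disc}

We have not optimized $C_0$, and the sharp constant in the threshold $d\asymp\log\omega$ remains open. So does part 2 of Theorem \ref{thm:high} for $k=O(\sqrt n)$. The proof of Theorem \ref{thm:degree} uses an identity specific to nearest-neighbor ranks and does not cover ranks induced by minimum spanning trees. Finally, Corollary \ref{cor:size} concerns the quantiles of the limiting fields. The accuracy of the analytic tail formulas in \cite{ring} is a separate question.

\section*{Supplementary Material}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in S2 and S3. We omit the subscript $F$, and auxiliary notation is local to each part unless it is referred to explicitly.

\subsection*{S1. Proof of Lemma \ref{lem:crit}}

\emph{Representation.} Let $s$ be the vector of row sums of $\R$, and let $q$ solve $(n-2)q_i+\sum_jq_j=s_i$. Put $P_{ij}=q_i+q_j$ for $i\ne j$ and $P_{ii}=0$. The matrix $\R-P$ has zero diagonal and zero row sums, so it is orthogonal to $P$. For $n\ge4$,
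\[
\|P\|_{\Fr}^2=2q\trans s\le2\|s\|^2/(n-2)\le4\|\R\|_{\op}^2 .
\]
Assume $\varepsilon_n\le1/4$, and let $\zeta$ be the positive multiple of $\R-P$ with $2\|\zeta\|_{\Fr}^2=1$. Then $\|\zeta\|_{\op}\le4\varepsilon_n$. The numbers $\sigma_i^2=\sum_j\zeta_{ij}^2$ satisfy $\sigma_i\le4\varepsilon_n$ and $\sum_i\sigma_i^2=1/2$.

Let $S$ be the set of observations placed in an interval of length $t$. The contribution of $P$ to $U_w$ does not depend on $S$, while $\R-P$ contributes equally to $U_1$ and $U_2$. Also $U_{\diff}=2\sum_{i\in S}s_i-\sum_is_i$. So $Z_{\diff}$ and $Z_w$ are the standardizations of the centered variables $\sum_{i\in S}a_i$ and $\sum_{i,j\in S}\zeta_{ij}$. Write $X_t$ and $Y_t$ for these variables when the interval is $(0,t]$. For $t\le t'$,
\begin{equation}\label{eq:cov}
\Ep X_tX_{t'}=\frac{t(n-t')}{n(n-1)},\qquad
\Ep Y_tY_{t'}=\frac{t(t-1)(n-t')(n-t'-1)}{n(n-1)(n-2)(n-3)} .
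\end{equation}
For $t=t'$ this follows from \cite[Lemma 1]{ring}, and for $t<t'$ by conditioning on the set of the first $t'$ observations; see also \cite[Section 2.2]{wu2026}.

Generate the permutation by sorting independent uniform variables $T_1,\dots,T_n$. For intervals $I,I'\subset[0,1]$ put $\xi_i(I)=\indi(T_i\in I)-|I|$ and
\[
X(I)=\sum_ia_i\xi_i(I),\qquad Y(I,I')=\sum_{i\ne j}\zeta_{ij}\xi_i(I)\xi_j(I').
\]
Since $a$ and the rows of $\zeta$ sum to zero, the two sums for $(t_1,t_2]$ equal $X(I)$ and $Y(I,I)$ with $I=(T_{(t_1)},T_{(t_2)}]$ and $T_{(0)}=0$. Moreover $\max_t|T_{(t)}-t/n|\to0$ in probability. It therefore suffices to prove finite-dimensional convergence and asymptotic equicontinuity for $X(I)$ and $Y(I,I)$.

\emph{Finite-dimensional distributions.} These two fields are uncorrelated and have covariances $\gamma$ and $\gamma^2$. Fix intervals $I_1,\dots,I_m$ and a linear combination of the values of the fields. It is affine in each vector $(\xi_i(I_l))_{l\le m}$. Replace these vectors one at a time by Gaussian vectors with the same covariance, as in Lindeberg's method. At step $i$, the coefficient of the replaced vector is independent of it and has third absolute moment at most $C(a_i^2+\sigma_i^2)^{3/2}$. So the characteristic function at a fixed argument changes by $O(\varepsilon_n)$ in total. After diagonalization, the Gaussian version is $\sum_l\{\alpha_lg_l+\lambda_l(g_l^2-1)\}$, with independent standard normal $g_l$, a fixed variance, and $\max_l|\lambda_l|=O(\varepsilon_n)$. Each cumulant of order at least three is $O(\varepsilon_n)$, which gives the normal limit.

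\emph{Equicontinuity.} Let $|I|=h\le1/2$ and $|I'|=1/2$. Let $\Theta$ be the supremum of $|Y(H,H')|$ over initial subintervals $H$ of $I$ and $H'$ of $I'$. We use the standard decoupling by a uniformly random subset $\Gamma$ of $\{1,\dots,n\}$:
\[
Y(H,H')=4E_\Gamma\sum_{i\in\Gamma,\,j\notin\Gamma}\zeta_{ij}\xi_i(H)\xi_j(H').
\]
As $H$ grows, $\xi_i(H)/(1-|H|)$ is a martingale. Apply Jensen's inequality, and then Doob's inequality in each of the two independent groups of variables. With $w_i=\sum_{j\notin\Gamma}\zeta_{ij}\xi_j(I')$, for which $Ew_i^4\le3\sigma_i^4$, we get
\[
E\Theta^4\le CE\Big(\sum_{i\in\Gamma}w_i\xi_i(I)\Big)^4\le CE\Big\{h^2\Big(\sum_iw_i^2\Big)^2+h\sum_iw_i^4\Big\}\le C(h^2+h\varepsilon_n^2).
\]
Summing over a partition of $(0,1]$ into $1/h$ intervals $I$, and over its two halves $I'$, gives $C(h+\varepsilon_n^2)$. Hence $Y((0,u],(0,v])$ is asymptotically equicontinuous in $u$, uniformly in $v$, and by symmetry in $(u,v)$. Each $Y(I,I)$ is a signed sum of four such values. The same bound holds for $X$, with one application of Doob's inequality. \hfill$\blacksquare$

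\subsection*{S2. Proof of the inequality \eqref{eq:degree}}

Let $D_i^{(j)}$ be the weighted in-degree of $y_i$ after $y_j$ is deleted, with $k$ unchanged. Put $L_{ij}=D_i-D_i^{(j)}$ and $L_{ii}=0$. Part (a) below is the classical bound of Stone \cite{stone1977}.

\begin{lemma}\label{lem:delete}
Assume (G2), and in (a) and (b) that there are no ties.
\begin{itemize}
\item[(a)] $\#\{j:\pi_j(i)\le l\}\le\Lambda l$ for all $i$ and $l$. Hence $D_i\le\Lambda k^2$.
\item[(b)] We have
\begin{equation}\label{eq:L}
L_{ij}=A_{ji}-\#\{l\ne i,j:\ \pi_l(j)<\pi_l(i)\le k+1\}.
\end{equation}
Moreover $|L_{ij}|\le2\Lambda k$, and all absolute row and column sums of $L$ are at most $3\Lambda k^2$.
\item[(c)] For continuous $F$, $x\in\cX$ and $t>0$, we have $F\{z:F(B(z,\rho(z,x)))\le t\}\le\Lambda t$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Among the $y_j$ with $\pi_j(i)\le l$, select the farthest from $y_i$. Discard it together with the at most $l-1$ points that are closer to it than $y_i$ is, and repeat. The selected points satisfy the hypothesis of (G2) with $x=y_i$, so there are at most $\Lambda$ rounds.

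(b) Deleting $y_j$ removes $A_{ji}$. It raises $A_{li}$ by one exactly when $\pi_l(j)<\pi_l(i)\le k+1$. This is \eqref{eq:L}, and (a) gives the bound on $|L_{ij}|$. By (a), an absolute row sum is at most $D_i+k\Lambda(k+1)$, and an absolute column sum is at most $\bar D+\Lambda k^2$.

(c) Apply (a) to $x$ and $N$ independent draws from $F$, with $l=\lceil t'N\rceil$ and $t'>t$. Take expectations, let $N\to\infty$ using the law of large numbers, and let $t'\downarrow t$.
\end{IEEEproof}

We use the Efron--Stein inequality \cite{efron1981} in the form $\Var f\le\sum_jE(f-f_j)^2$, where $f_j$ does not depend on $y_j$. With part (b) it gives
\begin{equation}\label{eq:varD}
\Var(D_1\mid y_1)\le6\Lambda^2k^3 .
\end{equation}
For a Borel set $W$, let $e_i=\indi(y_i\in W)(D_i-\bar D)$ and $Q_W=\sum_ie_i^2\le Q$. Deleting $y_j$ lowers $Q_W$ by
\[
e_j^2+2\sum_ie_iL_{ij}-\sum_i\indi(y_i\in W)L_{ij}^2 .
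\]
Here $|e_j|\le\Lambda k^2$ and $\|L\|_{\op}\le3\Lambda k^2$, and the row and column sums of $(L_{ij}^2)$ are at most $6\Lambda^2k^3$. Squaring and summing over $j$ gives
\begin{equation}\label{eq:varQ}
\Var Q_W\le C\Lambda^2k^4EQ_W+C\Lambda^4k^6nF(W).
\end{equation}
It remains to find a deterministic set $W$ for which $EQ_W$ is large.

\emph{Step 1: population quantities.} We may assume $\omega\ge\Lambda^{C_1}$ for a large absolute $C_1$, since otherwise \eqref{eq:degree} is trivial. Note that $k\ge\omega^2$ and $n/k\ge\omega$. Set
\[
\beta=\frac1{200\Lambda^4},\qquad K=\frac{20}\beta,\qquad\delta=\frac{\beta}{40K\Lambda^8},\qquad\mu=\frac{n-1}{k}F .
\]
Below, ``mass'' refers to $\mu$, whose total is at least $\omega/2$. Let $s(x)$ and $r(x)$ be the smallest radii at which the ball around $x$ has mass $\delta$ and $1+\delta$. Both are positive and $1$-Lipschitz. Write $x\to z$ if $\rho(x,z)\le r(x)$, and let $h(x,z)=\mu(B(x,\rho(x,z)))$. Define
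\begin{gather*}
\varphi(x,z)=k^{-1}E(A_{12}\mid y_1=x,y_2=z),\qquad \ell(x,z)=k^{-1}E(L_{12}\mid y_1=x,y_2=z),\\
b(x)=k^{-2}\{E(D_1\mid y_1=x)-\bar D\}=\int\{\varphi(z,x)-\varphi(x,z)\}\,d\mu(z).
\end{gather*}
Given $y_1=x$ and $y_2=z$, the weight $A_{12}$ is distributed as $(k-\Bin(n-2,kh(x,z)/(n-1)))_+$. With $p(t)=P\{\Bin(n-3,kt/(n-1))<k\}$, we have
\begin{equation}\label{eq:phi}
(1-h(x,z))_+\le\varphi(x,z)\le p(h(x,z)),\qquad\int\varphi(x,z)\,d\mu(z)=\bar D/k^2\in[\tfrac12,1].
\end{equation}
For $t\ge1+\delta$, Chernoff's bound gives $p(t)\le e^{-\delta^2kt/36}$. The sets $\{z:h(x,z)\le t\}$ and $\{z:h(z,x)\le t\}$ have mass at most $\Lambda t$, the second by Lemma \ref{lem:delete}(c). Since $\sum_{j\ge1}\Lambda(j+1)e^{-\delta^2kj/36}\le1/k$ for large $C_1$, every $x$ satisfies
\begin{equation}\label{eq:tail}
\int_{x\not\to z}p(h(x,z))\,d\mu(z)\le\frac1k,\qquad\int_{z\not\to x}p(h(z,x))\,d\mu(z)\le\frac1k .
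\end{equation}
Let $\tilde\ell(x,z)=\ell(x,z)-\int\ell(x,\cdot)\,dF$. Lemma \ref{lem:delete}(b) and exchangeability give $|\tilde\ell-\ell|\le3\Lambda k/(n-1)\le\beta$. Since $D_1^{(j)}$ does not depend on $y_j$, the centered projection of $D_1$ on $y_j$, given $y_1=x$, is $k\tilde\ell(x,y_j)$. These projections are orthogonal, so $\Var(D_1\mid y_1=x)\ge k^3\int\tilde\ell(x,z)^2d\mu(z)$. Hence, for any $W$,
\begin{equation}\label{eq:split}
EQ_W\ge k^5\int_Wb^2\,d\mu+k^4\iint_{W\times W}\tilde\ell^{\,2}\,d\mu\,d\mu .
\end{equation}

\emph{Step 2: layers and the set $W$.} Consider the shells $\{2^{j-1}<r\le2^j\}$, $j\in\mathbb Z$. Going from large to small $j$, merge consecutive shells into layers, closing a layer as soon as its mass reaches $\delta$. If this never happens, all remaining shells form the last layer. There are finitely many layers, and each consists of a set of mass at most $\delta$ and at most one further shell. Let $g(x)\ge1$ be the number of the layer containing $x$. Since $r$ is $1$-Lipschitz,
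\begin{equation}\label{eq:step}
x\to z\ \Longrightarrow\ r(z)\le2r(x)\ \Longrightarrow\ g(z)\ge g(x)-1,\qquad\quad
\rho(x,z)\le r(x)/2\ \Longrightarrow\ z\to x .
\end{equation}
Let $W_j=\{g\le j\}$ and $J_0=\lceil\omega/\delta\rceil$. Choose $J$ to maximize $\mu(W_j)(1+\beta)^{-j/K}$ over $j\ge J_0$, and put $m=\mu(W_J)$ and $W=W_{J+K}$. Then
\begin{equation}\label{eq:growth}
m\ge\omega/2,\qquad\mu(W_j)\le(1+\beta)^{(j-J)/K}m\quad(j\ge J_0),\qquad\mu(W)\le(1+\beta)m .
\end{equation}
We claim that
\begin{equation}\label{eq:mean}
EQ_W\ge\Lambda^{-C}k^4m .
\end{equation}
Call $x$ \emph{sparse} if $48s(x)>r(x)$. Steps 3 and 4 prove \eqref{eq:mean} in two complementary cases.

\emph{Step 3: the sparse points of $W_J$ have mass at least $\beta m$.} We show that the first term of \eqref{eq:split} is large.

Fix $z$. The sparse points $x$ of shell $j$ with $x\to z$ lie in $B(z,2^j)$, which is covered by $\Lambda^8$ balls of radius $2^{j-8}$. A covering ball that contains such an $x$ lies in $B(x,2^{j-7})$. It has mass less than $\delta$, because $s(x)>2^j/96$. Consequently,
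\begin{equation}\label{eq:sparse}
\text{in each layer, the sparse points $x$ with $x\to z$ have mass at most }2\Lambda^8\delta .
\end{equation}

We test $b$ against the function $\psi=(J+K-g)_+$, which vanishes outside $W$. We have $\psi\le J_0\indi_W+\psi_1$, where $\psi_1=(J+K-\max(g,J_0))_+$. By \eqref{eq:growth}, $\mu(\psi_1\ge t)\le(1+\beta)^{1-t/K}m$ for integers $t\ge1$. Since $K/\beta\le J_0$, it follows that
\[
\int\psi\,d\mu\le CJ_0m,\qquad\int\psi^2d\mu\le CJ_0^2m .
\]
By Fubini's theorem,
\[
-\int\psi b\,d\mu=\iint\varphi(x,z)\{\psi(x)-\psi(z)\}\,d\mu(x)\,d\mu(z).
\]
We split the pairs $(x,z)$ into three classes.
\begin{itemize}
\item Pairs with $x\in W_J$ sparse, $x\to z$ and $g(z)\ge g(x)+K$. For these, $\psi(x)-\psi(z)\ge K$. Without the requirement on $g(z)$, the integral of $\varphi$ over the class would be at least $(1/2-1/k)\beta m\ge0.4\beta m$, by \eqref{eq:phi} and \eqref{eq:tail}. Pairs that violate this requirement have $z\in W$ and $g(z)-K<g(x)\le g(z)+1$. By \eqref{eq:sparse}, their mass is at most $2m(K+1)\cdot2\Lambda^8\delta\le0.2\beta m$. So the class contributes at least $0.2\beta mK=4m$.
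\item The other pairs with $x\to z$. By \eqref{eq:step}, $\psi(x)-\psi(z)\ge-\indi(x\in W)$. They contribute at least $-2m$.
\item Pairs with $x\not\to z$. By \eqref{eq:tail}, they contribute at least $-k^{-1}\int\psi\,d\mu\ge-Cm/(\delta\omega)\ge-m$.
\end{itemize}
Thus $-\int\psi b\,d\mu\ge m$. By the Cauchy--Schwarz inequality, $\int_Wb^2d\mu\ge cm/J_0^2\ge c\delta^2m/k$. Now \eqref{eq:split} gives \eqref{eq:mean}.

\emph{Step 4: the set $H$ of non-sparse points of $W_J$ has mass at least $(1-\beta)m$.} We show that the second term of \eqref{eq:split} is large.

Let $\cC=\{x:\mu(B(x,2s(x)))\le1/2\}$ and $\delta_0=1/(2\Lambda^4)\ge\delta$. We first prove that
\begin{equation}\label{eq:core}
\mu\big(\cC\cap B(x,24s(x))\big)\ge\delta_0\qquad\text{for every }x\notin\cC .
\end{equation}
Start from the ball $B(x,2s(x))$, whose mass exceeds $1/2$. Suppose the current ball $B(o,t)$ has $\mu(B(o,5t))>1/2$. Cover $B(o,5t)$ by $\Lambda^4$ balls of radius $t/2$, and pass to one of them, $B(o',t/2)$, that meets $B(o,5t)$ in mass at least $\delta_0$. Then $B(o',6t)\subset B(o,12t)$, so the twelvefold enlargements of the successive balls are nested. As $\mu$ has no atoms, the procedure stops. It ends at a ball $B(o,t)\subset B(x,24s(x))$ of mass at least $\delta_0$ with $\mu(B(o,5t))\le1/2$. Every $z\in B(o,t)$ has $s(z)\le2t$ and $B(z,2s(z))\subset B(o,5t)$, so $z\in\cC$. This proves \eqref{eq:core}.

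If $x\in H$ and $\rho(x,z)\le24s(x)$, then $z\to x$ and $z\in W$, by \eqref{eq:step}. Integrating \eqref{eq:core} over $H\setminus\cC$ therefore gives $\delta_0\mu(H\setminus\cC)\le(1+\delta)\mu(\cC\cap W)$. Hence $m/2\le\mu(H)\le5\Lambda^4\mu(\cC\cap W)$, which says that $\mu(\cC\cap W)\ge20\beta m$. Since $\mu(W\setminus H)\le2\beta m$,
\begin{equation}\label{eq:coremass}
\mu(\cC\cap H)\ge18\beta m .
\end{equation}

Next let $\nu(x)=\mu\{y:y\to x\}$. If $y\to x$ with $x\in W_J$ and $y\notin W_J$, then $r(y)\le r(x)$, so $x\to y$. Reversing these pairs shows that
\begin{equation}\label{eq:nu}
\int_{W_J}\nu\,d\mu\le(\mu\otimes\mu)\{(x,y):x\in W_J,\ x\to y\}=(1+\delta)m .
\end{equation}

Adding \eqref{eq:L} for $(1,2)$ and $(2,1)$ gives the identity
\[
L_{12}+L_{21}=A_{12}+A_{21}-\#\{l\ge3:\ \max(\pi_l(1),\pi_l(2))\le k+1\}.
\]
If $l$ is counted here, then fewer than $k$ of the $n-3$ observations other than $y_1,y_2,y_l$ are closer to $y_l$ than $y_1$ is. Taking conditional expectations and using \eqref{eq:tail},
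\begin{equation}\label{eq:sym}
\ell(x,z)+\ell(z,x)\ge\varphi(x,z)+\varphi(z,x)-\nu(x)-1/k .
\end{equation}
Let $\cE=\{(x,z):x\in H,\ \rho(x,z)\le s(x)\}$. This is a subset of $W\times W$ of mass at most $\delta m$. On $\cE$ we have $\varphi(x,z)\ge1-\delta$. If also $x\in\cC$, then $B(z,\rho(z,x))\subset B(x,2s(x))$, so $\varphi(z,x)\ge1/2$. Integrate \eqref{eq:sym} over $\cE$, using \eqref{eq:coremass}, \eqref{eq:nu} and $1/k\le\delta$:
\[
\iint_{\cE}\{\ell(x,z)+\ell(z,x)\}\,d\mu\,d\mu\ge\delta m\{(1-2\delta)(1-\beta)+9\beta-(1+\delta)\}\ge7\beta\delta m .
\]
Replacing $\ell$ by $\tilde\ell$ costs at most $2\beta\delta m$. So the integral of $\tilde\ell$ over either $\cE$ or its transpose is at least $\beta\delta m$. By the Cauchy--Schwarz inequality, $\iint_{W\times W}\tilde\ell^{\,2}\,d\mu\,d\mu\ge\beta^2\delta m$. Again \eqref{eq:split} gives \eqref{eq:mean}.

\emph{Step 5: conclusion.} We have $nF(W)\le4km$. By \eqref{eq:varQ}, \eqref{eq:mean} and Chebyshev's inequality, $P(Q_W<EQ_W/2)\le\Lambda^C/m$. Since $Q\ge Q_W$ and $m\ge\omega/2$, this proves \eqref{eq:degree}. \hfill$\blacksquare$

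\subsection*{S3. A nearly regular example}

Here and in S4 we construct singular distributions. For each $n$, adding sufficiently small Gaussian noise produces a density and preserves all strict inequalities between distances with probability arbitrarily close to one. Our bounds hold however ties are resolved, so they carry over to densities. In particular, the next lemma completes the proof of Theorem \ref{thm:degree}.

\begin{lemma}\label{lem:regular}
For $n\ge8$ and $1\le k\le n-2$, there is a compactly supported distribution $F^*$ on $\RR^3$ whose samples almost surely have no ties, such that $EQ\le Ck^4\omega$ for every sample size $N$ with $\max(n/2,k+1)\le N\le n$.
\end{lemma}

\begin{IEEEproof}
If $n<128k^{3/2}$, take the uniform distribution on a circle. By symmetry $E(D_1\mid y_1)=\bar D$, and \eqref{eq:varD} gives $EQ\le Cnk^3\le Ck^4\omega$.

Otherwise $\omega=\sqrt k$. Put $h=8k/n$ and $\eta=1/(4\sqrt k)$, so that $h/\eta\le1/4$. Divide $[0,h/\eta)$, from left to right, into blocks of lengths $h(1-\eta)^j$, $j\ge0$. Divide $(1-h/\eta,1]$ in the mirror-image way. Each point between these two end zones is a block of length zero. A block with left endpoint $\alpha$ has length
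\[
\lambda(\alpha)=(h-\eta\alpha)_++\frac{(h-\eta(1-\alpha))_+}{1-\eta},
\]
which is a $2\eta$-Lipschitz function of $\alpha$. Let $S$ be uniform on $[0,1]$, let $\alpha(S)$ be the left endpoint of its block, and let $\vartheta$ be an independent uniform angle. Take
\[
y=(e^{M\alpha(S)},\cos\vartheta,\sin\vartheta).
\]
Ties have probability zero, because a sphere centered off the axis meets each of these circles in at most two points. For almost every sample and all large $M$, each observation ranks its own block first, then the lower blocks in decreasing order, and then the higher blocks in increasing order. Within a block it ranks by angular distance. By bounded convergence, it suffices to bound $EQ$ for this limiting ranking and then fix a large $M$. Lemma \ref{lem:delete}(a),(b) and \eqref{eq:varD} apply to it with $\Lambda=125$.

Let $\phi(v)=E(k-\Bin(N-2,v))_+$, extended by zero for $v>1$. This function is nonincreasing, and $(N-1)\int_0^1\phi=\bar D$. For $v\ge h$, Chernoff's bound gives
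\begin{equation}\label{eq:chern}
P\{\Bin(N-2,v)\le k\}\le e^{-nv/32},\qquad\phi(v)\le ke^{-nv/32}.
\end{equation}
Condition on $y_1$. Let $(\alpha,\lambda)$ and $(\alpha',\lambda')$ describe the blocks of $y_1$ and $y_2$, and let $\pi U$ be the angular distance between the two points. Then $U$ is uniform on $[0,1]$ and independent of $\alpha'$. We have $E(D_1\mid y_1)=(N-1)E\phi(v)$, where $v$ is the probability that $y_2$ ranks a new point ahead of $y_1$:
\[
v=\alpha'+\lambda'-\alpha-\lambda+\lambda U\quad\text{if }\alpha'\ge\alpha,\qquad v=\alpha+\lambda U\quad\text{if }\alpha'<\alpha .
\]
The second case contributes at most $n\alpha\phi(\alpha)\le Ck$, since $\alpha=0$ or $\alpha\ge h$. In the first case put $v_0=\alpha'+\lambda'U-\alpha$. As $\alpha'+\lambda'U$ is uniform on $[0,1]$, the law of $v_0$ on this event is Lebesgue measure on $[0,1-\alpha]\supset[0,h]$. Also
\[
|v-v_0|\le|\lambda'-\lambda|\le2\eta(\alpha'-\alpha)\le2\eta v_0 .
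\]
By monotonicity of $\phi$ and \eqref{eq:chern}, the first case contributes between $(\bar D-Ck)/(1+2\eta)$ and $\bar D/(1-2\eta)$. Hence $|E(D_1\mid y_1)-\bar D|\le Ck^{3/2}$, and \eqref{eq:varD} gives
\begin{equation}\label{eq:mse}
E\{(D_1-\bar D)^2\mid y_1\}\le Ck^3 .
\end{equation}

Now let $S_1$ be at distance $t\ge h$ from the union of the end zones. Suppose that each of $(S_1-t,S_1)$ and $(S_1,S_1+t)$ contains more than $k$ of the $S_j$. Then $y_1$ receives the weights $k,k-1,\dots,1$ from its $k$ successors and nothing else, so $D_1=\bar D$. By \eqref{eq:chern}, this supposition fails with probability at most $2e^{-nt/32}$. Using \eqref{eq:mse} for the remaining values of $S_1$,
\[
EQ\le Cn(h/\eta+h)k^3+Cnk^4\int_h^\infty e^{-nt/32}dt\le Ck^{9/2}.
\]
\end{IEEEproof}

\subsection*{S4. Proofs of Theorems \ref{thm:nec} and \ref{thm:rate}}

Constants may now depend on $u$. In the notation of S1, let
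\[
\xi_i^\circ=\frac{\indi(T_i\le u)-u}{\sqrt{u(1-u)}},\qquad X^\circ=\sum_ia_i\xi_i^\circ,\qquad Y^\circ=\sum_{i\ne j}\zeta_{ij}\xi_i^\circ\xi_j^\circ .
\]
Then $X^\circ=X_N/\sqrt{u(1-u)}$ and $Y^\circ=Y_N/(u(1-u))$, where $N=\#\{i:T_i\le u\}$ is independent of the permutation. By \eqref{eq:cov}, the increments of $X_t$ and $Y_t$ between $t$ and $t'$ have second moments at most $C|t-t'|/n$. Hence
\begin{equation}\label{eq:couple}
E\{Z_{\diff}(0,\lfloor nu\rfloor)-X^\circ\}^2\le Cn^{-1/2},\qquad E\{Z_w(0,\lfloor nu\rfloor)-Y^\circ\}^2\le Cn^{-1/2}.
\end{equation}
The first bound needs only $Q>0$.

\emph{Upper bound in Theorem \ref{thm:rate}.} By the Berry--Esseen theorem, $X^\circ$ is within Kolmogorov distance $C\|a\|_\infty$ of $\Phi$. By the theorem of G\"otze and Tikhomirov \cite{gotze2002}, a standardized quadratic form in bounded i.i.d.\ standardized variables, with a symmetric zero-diagonal matrix $\zeta$, is within Kolmogorov distance $C\|\zeta\|_{\op}/\|\zeta\|_{\Fr}$ of $\Phi$. Here $C$ depends only on the law of the variables. By \eqref{eq:couple}, each coupling error exceeds $n^{-1/6}$ with probability at most $Cn^{-1/6}$. So $\max(\cK_w,\cK_{\diff})\le C(\varepsilon_n+n^{-1/6})$. By \eqref{eq:eps} and $\omega\le n^{1/3}$, its expectation is at most $C\Lambda^{C_0}\omega^{-1/2}$. Finally, $\omega^{-1/2}\asymp k^{-1/4}+\sqrt{k/n}$.

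For the lower bounds we use H\'ajek's necessity result \cite{hajek1960} in the following form:
\begin{equation}\label{eq:hajek}
\text{for each $c>0$ there is $c'>0$ such that, for large $n$,}\quad\|a\|_\infty\ge c\ \Longrightarrow\ \cK_{\diff}\ge c' .
\end{equation}
Indeed, otherwise \eqref{eq:couple} would give a subsequence along which $X^\circ$ is asymptotically normal while one of its independent summands has a nondegenerate two-point limit. This contradicts Cram\'er's decomposition theorem. By passing to subsequences, we may assume that $\omega$ is bounded or tends to infinity.

\emph{Adding outliers.} Embed $F^*$ in $\RR^d$ and let $F=(1-p)F^*+pF'$. Here $F'$ is uniform on a ball whose distance from the support of $F^*$ exceeds the diameter of that support. Condition on the number $q$ of outliers, meaning draws from $F'$. Suppose that $1\le q\le1+k/4$ and $n-q\ge\max(n/2,k+1)$. The other observations then choose their neighbors among themselves. So every outlier has $D_i\le(q-1)k\le k^2/4$, and
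\begin{equation}\label{eq:out}
-k^2\le D_i-\bar D\le-k^2/4 .
\end{equation}
Each outlier adds a vector of length at most $k^{3/2}$ to the in-degrees. By Lemma \ref{lem:regular} and Markov's inequality, with conditional probability at least $1/2$,
\begin{equation}\label{eq:in}
\sum_{\text{non-outliers}}(D_i-\bar D)^2\le Ck^4\omega+2q^2k^3 .
\end{equation}

\emph{Both theorems for bounded $\omega$.} Take $p=1/n$. Then $P(q=1)\to e^{-1}$. By \eqref{eq:out} and \eqref{eq:in}, $\|a\|_\infty\ge c$ with probability bounded away from zero. By \eqref{eq:hajek}, $E\cK_{\diff}$ is bounded away from zero.

\emph{Lower bound in Theorem \ref{thm:rate} for $\omega\to\infty$.} Take $p=C_2\omega/n$. With probability tending to one, $C_2\omega/2\le q\le2C_2\omega$, and for large $n$ the requirements on $q$ then hold. As $\omega^2\le k$, the right side of \eqref{eq:in} is eventually at most $Ck^4\omega$ with $C$ free of $C_2$. Non-outliers have $D_i\le125k^2+qk\le126k^2$. So their contribution to $\sum_i(D_i-\bar D)^3$ is at most $Ck^6\omega$, while that of the outliers is at most $-qk^6/64$. Fix $C_2$ large. With probability at least $1/3$ we then have
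\[
Q\asymp k^4\omega,\qquad\|a\|_\infty^2\le C/\omega,\qquad\sum_ia_i^3\le-c\,\omega^{-1/2}.
\]
Fix such a sample. Expanding the characteristic functions of the summands gives, uniformly for $0\le t\le1$,
\[
E\sin(tX^\circ)=-\tfrac16t^3e^{-t^2/2}E(\xi_1^\circ)^3\sum_ia_i^3+O(1/\omega),
\]
and $E(\xi_1^\circ)^3\ne0$ because $u\ne1/2$. Let $G(x)=\int\chi(t)\sin(tx)\,dt$, where $\chi\ge0$ is a fixed nonzero smooth function with compact support in $(0,1)$. Then $|EG(X^\circ)|\ge c\omega^{-1/2}$. The function $G$ is odd, Lipschitz and of bounded variation. By \eqref{eq:couple},
\[
\cK_{\diff}\int|G'|\ge\big|\Ep G\big(Z_{\diff}(0,\lfloor nu\rfloor)\big)\big|\ge c\omega^{-1/2}-Cn^{-1/4}.
\]
Since $\omega^{-1/2}\ge n^{-1/6}$, Theorem \ref{thm:rate} follows.

\emph{Theorem \ref{thm:nec} for $\omega\to\infty$.} Suppose that $e^{d/4}\ge c\omega$ along a subsequence. We construct a single dominant hub. Let $m=\lfloor\min(e^{d/8},\sqrt\omega)\rfloor$, so $m\asymp\sqrt\omega$. For a unit vector $e$, the cap $\{v:\langle v,e\rangle\ge1/2\}$ has relative area at most $e^{-d/8}$ on the unit sphere \cite[Lemma 2.2]{ball1997}. So we can greedily choose unit vectors $v_1,\dots,v_m$ whose pairwise distances all exceed some $\sigma>1$.

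Arm $j$ consists of a small circle centered at $v_j$, in a plane orthogonal to $v_j$, and its translate by $\sigma v_j$. Centers belonging to different arms are more than $\sigma$ apart, since $\|(1+\sigma)v_i-v_j\|^2=\sigma^2+(1+\sigma)\|v_i-v_j\|^2$. If the radius is small, each point of an arm is therefore closer to all of its own arm than to any other arm. A point on an inner circle ranks its own circle first and the origin next. Give each circle uniform mass $3k/(4n)$ and the origin mass $1/n$. These masses total $O(\omega^{-1/2})$. Put the rest on a distant copy of $F^*$.

With probability tending to $e^{-1}$, exactly one observation is at the origin and every circle holds between $5k/8$ and $7k/8$ observations. This follows from Chebyshev's inequality, as $m/k\to0$. Work on this event, and first delete the observation at the origin. The graph then splits into the arms and the copy of $F^*$. The distribution on an arm is invariant under a transitive group of isometries and lies in a three-dimensional subspace. Given the number of observations in an arm, \eqref{eq:varD} therefore bounds its expected contribution to $Q$ by $Ck^4$. With Lemma \ref{lem:regular}, the reduced sample has $Q=O_P(k^4\omega)$.

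Now restore the deleted observation. This changes each of the at most $2mk$ in-degrees in the arms by at most $2k$, and leaves those in the copy of $F^*$ unchanged. The restored observation has weighted in-degree at least $m(5k/8)(k/8)\asymp k^2\sqrt\omega$. Thus $\|a\|_\infty\ge c$ with probability bounded away from zero. By \eqref{eq:hajek}, $E\cK_{\diff}$ does not tend to zero. \hfill$\blacksquare$

\subsection*{S5. Proof of Theorem \ref{thm:high} and Remark \ref{rem:fail}}

\emph{Part 1.} By Theorem \ref{thm:main} and a subsequence argument, we may take $k$ constant. As in the proof of that theorem, it suffices to show that $Q\to\infty$ in probability. We use local Poisson approximation, as in \cite{newman1983,henze1987}. Let $v_1,\dots,v_m$ be a $\frac12$-net of the sphere of radius $2$, let $t=n^{-1/d}$, and condition on $y_1=x$. Consider the event that $B(x,3t/2)$ contains no other observation and each $B(x+tv_j,t/4)$ contains at least $k+1$. On this event, an observation at distance $\lambda t$ from $x$, with $\lambda>3/2$, is within $(|\lambda-2|+3/4)t<\lambda t$ of all points of one of these balls. So $D_1=0$. If $x$ is a Lebesgue point at which the density is positive, the counts converge jointly to those of a homogeneous Poisson process, and the event has a positive limiting probability. By Fatou's lemma, $EQ\ge cn$ for large $n$. By \eqref{eq:varQ}, $\Var Q\le C(EQ+n)$, and the claim follows.

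\emph{Part 2.} Consider any sequence $F=F_n\in\mathcal L_\kappa$. For large $n$ we have $\omega\ge n^{\min(1/4,\theta)}$, so Theorem \ref{thm:main} covers $d\le c_0\log n$ for some $c_0>0$. From now on let $d\ge c_0\log n$; the argument works for any fixed $c_0>0$. Translate and rescale so that $X\sim F$ has mean zero and $\I\preceq\nabla^2V\preceq\kappa\I$.

We use two published inequalities for such $F$. The first is $\Var f(X)\le E\|\nabla f(X)\|^2$ \cite{brascamp1976}. The second is that the $t$-neighborhood of a set of probability $q$ has probability at least $\Phi(\Phi^{-1}(q)+t)$ \cite{bakry1996}. The first inequality and integration by parts give
\begin{equation}\label{eq:shell}
E\|X\|^2\le d,\qquad\Var\|X\|^2\le4d,\qquad E\big(\langle X,\nabla V(X)\rangle-d\big)^2=d+E\,X\trans\nabla^2V(X)X\le(1+\kappa)d .
\end{equation}
The density is at most $(\kappa/2\pi)^{d/2}$, so $F(B(y,t))\le(e\kappa t^2/d)^{d/2}$. Let $p=2k/n$, and let $B_y=B(y,r(y))$ be the ball with $F(B_y)=p$. Then $r$ is $1$-Lipschitz, and $c\sqrt d\le r(y)\le\|y\|+\sqrt{2d}$. The lower bound uses $d\ge c_0\log n$. For each fixed $c>0$, uniformly in $y$,
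\begin{equation}\label{eq:shrink}
F\big(B(y,r(y)-c)\big)\le\Phi(\Phi^{-1}(p)-c)=o(p).
\end{equation}
With probability at least $1-ne^{-ck}$, every $B_{y_j}$ contains $k$ other observations, so that $A_{ji}\le k\indi(y_i\in B_{y_j})$. We work on this event and put $\eta=d^{-1/2}$.

\emph{The operator norm.} Let $y,y'$ be independent draws from $F$. By the bounds above, with probability tending to one,
\[
\max\{r(y),r(y')\}\le4\sqrt d,\qquad|r(y)-r(y')|\le d^{1/4},\qquad cd\le\|y-y'\|^2\le16d .
\]
For such a pair, take $x\in B_y\cap B_{y'}$ with $\langle\nabla V(x),y-y'\rangle\le0$, and put $x^*=x+\eta(y-y')$. Then $V(x^*)\le V(x)+8\kappa$ and
\[
\|x^*-y\|^2=(1-\eta)\|x-y\|^2+\eta\|x-y'\|^2-\eta(1-\eta)\|y-y'\|^2\le r(y)^2-c\sqrt d .
\]
So $x^*\in B(y,r(y)-c')$, and by \eqref{eq:shrink} these points $x$ have probability $o(p)$. Exchanging $y$ and $y'$ handles the rest of $B_y\cap B_{y'}$. As $F(B_y\cap B_{y'})\le p$ for every pair, $EF(B_y\cap B_{y'})=o(p)$. Counting pairs of edges with a common head gives $\sum_iD_i^2=o_P(n^2k^3)$. The entries of $\A\A\trans$ lie in $[0,k^3]$ and sum to $\sum_iD_i^2$. Therefore
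\[
\|\R\|_{\op}^4\le\|\A\A\trans\|_{\Fr}^2\le k^3\sum_iD_i^2=o_P(n^2k^6)=o_P(\|\R\|_{\Fr}^4).
\]

\emph{The degrees.} Fix $\tau\in(0,0.1]$. Let $T$ be the set of $x$ for which $\|x\|^2$ and $\langle x,\nabla V(x)\rangle$ are both within $C_\tau\sqrt d$ of their means. By \eqref{eq:shell}, we can choose $C_\tau$ so that $F(T)\ge1-\tau$. For $y\in T$ and $x\in T\cap B_y$,
\[
\|(1-\eta)x-y\|^2=(1-\eta)\|x-y\|^2+\eta(\|y\|^2-\|x\|^2)+\eta^2\|x\|^2\le(1-\eta)r(y)^2+O(1).
\]
Since $r(y)\ge c\sqrt d$, the point $(1-\eta)x$ lies in $B(y,r(y)-c')$. Moreover $V((1-\eta)x)\le V(x)-\sqrt d+O(1)$, and the Jacobian of this contraction is $(1-\eta)^d=e^{-\sqrt d+O(1)}$. A change of variables and \eqref{eq:shrink} give $F(T\cap B_y)=o(p)$, uniformly in $y\in T$. So only $o_P(nk)$ edges have both ends in $T$. If $N_T$ observations lie in $T$, then with probability tending to one,
\[
\sum_{y_i\in T}(\bar D-D_i)\ge\bar DN_T-\bar D(n-N_T)-o_P(nk^2)\ge n\bar D/2 .
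\]
By the Cauchy--Schwarz inequality, $Q\ge nk^4/16$. As $|D_i-\bar D|\le nk$, we get $\|a\|_\infty^2\le16n/k^2\to0$. Thus $\varepsilon_n\to0$ in probability, and Lemma \ref{lem:crit} proves part 2.

\emph{Remark \ref{rem:fail}.} With probability tending to one, at most $2\tau n$ observations lie outside $T$, and the edge count above gives $\sum_{y_i\notin T}\sum_jA_{ji}^2\ge nk^3/4$. Since $R_{ij}\ge A_{ji}/2$, the Cauchy--Schwarz inequality yields $\sum_i(\sum_jR_{ij}^2)^2\ge nk^6/(512\tau)$. As $\tau$ can be arbitrarily small, the claim follows. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{chen2015} H. Chen and N. Zhang, ``Graph-based change-point detection,'' \emph{Ann. Statist.}, vol. 43, 2015.

\bibitem{chu2019} L. Chu and H. Chen, ``Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data,'' \emph{Ann. Statist.}, vol. 47, 2019.

\bibitem{ring} D. Zhou and H. Chen, ``Asymptotic distribution-free change-point detection for modern data based on a new ranking scheme,'' \emph{IEEE Trans. Inf. Theory}, 2025; arXiv:2206.03038.

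\bibitem{rise} D. Zhou and H. Chen, ``A new ranking scheme for modern data and its application to two-sample hypothesis testing,'' in \emph{Proc. Conf. Learning Theory}, 2023; arXiv:2112.12948.

\bibitem{zhu2024} Y. Zhu and H. Chen, ``Limiting distributions of graph-based test statistics on sparse and dense graphs,'' \emph{Bernoulli}, vol. 30, 2024; arXiv:2108.07446.

\bibitem{chu2025} L. Chu and H. Chen, ``On the tightness of graph-based statistics,'' arXiv:2303.00136.

\bibitem{wu2026} C. Wu, Z. Cai, H. Chen, and D. Zhou, ``Change-point detection with multiple similarity graphs,'' arXiv:2612.01723, 2026.

\bibitem{hajek1960} J. H\'ajek, ``Limiting distributions in simple random sampling from a finite population,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol. 5, 1960.

\bibitem{kanekar2025} R. R. Kanekar, ``Power properties of the two-sample test based on the nearest neighbors graph,'' arXiv:2504.10719, 2025.

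\bibitem{athreya2026} S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar, and E. S. Roy, ``Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests,'' arXiv:2610.29215, 2026.

\bibitem{newman1983} C. M. Newman, Y. Rinott, and A. Tversky, ``Nearest neighbors and Voronoi regions in certain point processes,'' \emph{Adv. Appl. Probab.}, vol. 15, 1983.

\bibitem{henze1987} N. Henze, ``On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction,'' \emph{Adv. Appl. Probab.}, vol. 19, 1987.

\bibitem{dejong1987} P. de Jong, ``A central limit theorem for generalized quadratic forms,'' \emph{Probab. Theory Related Fields}, vol. 75, 1987.

\bibitem{cck2014} V. Chernozhukov, D. Chetverikov, and K. Kato, ``Anti-concentration and honest, adaptive confidence bands,'' \emph{Ann. Statist.}, vol. 42, 2014.

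\bibitem{radovanovic2010} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c, ``Hubs in space: Popular nearest neighbors in high-dimensional data,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.

\bibitem{chen2026} H. Chen, ``Dimension changes the scale-signal channel in nearest-neighbor two-sample testing,'' arXiv:2610.41271, 2026.

\bibitem{stone1977} C. J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol. 5, 1977.

\bibitem{efron1981} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, 1981.

\bibitem{gotze2002} F. G\"otze and A. Tikhomirov, ``Asymptotic distribution of quadratic forms and applications,'' \emph{J. Theoret. Probab.}, vol. 15, 2002.

\bibitem{ball1997} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.

\bibitem{brascamp1976} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.

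\bibitem{bakry1996} D. Bakry and M. Ledoux, ``L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator,'' \emph{Invent. Math.}, vol. 123, 1996.

\end{thebibliography}

\end{document}
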